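# Inferring Fenced Invariants From Their Minimal States: A Short Proof of the CDNF Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a propositional transition system over $n$ variables has an inductive invariant with a $c$-clause CNF and a $d$-term DNF, and that the boundary of this invariant is reachable within $s$ steps. Feldman and Shoham proved that their algorithm CDNF-ITP then finds an inductive invariant with $O(n^2cd)$ bounded model checking queries. We give a self-contained proof, for the unchanged algorithm, from two short lemmas. The proof counts states: each state that the algorithm records is a counterexample overwritten by one term of the unknown invariant. It needs no theory of monotone overapproximations or prime implicants, and it sharpens the bound to $O(ncd)$ queries. If queries may contain a cardinality constraint, a simpler algorithm needs only $O(c(d+n))$ of them under the same assumptions.

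## 1 Introduction

SAT-based algorithms often find inductive invariants quickly, but few come with a guarantee that they will. One such guarantee is due to Feldman and Shoham [5, Thm. 5], who carried Bshouty's CDNF result [1] from exact learning over to invariant inference. It assumes the *fence condition* [3]: the states on the boundary of some invariant $I$ are reachable in a bounded number of steps. It concludes that an invariant can be found with a number of SAT calls polynomial in the number of variables and in the CNF and DNF sizes of $I$. This paper gives a shorter proof of that theorem.

***The existing proof.*** The analysis in [5] studies a formula, the least monotone overapproximation $\mathcal M_\sigma(R)$ of the set $R$ of boundedly reachable states, relative to a counterexample $\sigma$. It bounds the work per counterexample in four steps:

1. Every cube that the algorithm generates is a prime implicant of $\mathcal M_\sigma(R)$.
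2. By a theorem of Quine [10], the number of prime implicants is the DNF size of $\mathcal M_\sigma(R)$.
3. By a lemma on shortest paths from [4], $\mathcal M_\sigma(R)=\mathcal M_\sigma(I)$.
4. The DNF size of $\mathcal M_\sigma(I)$ is at most that of $I$.

With the supporting theory and the analysis of the outer loop, the proof uses fourteen lemmas and an intermediate theorem.

***Counting states.*** We look instead at the states of $I$ whose set of differences from $\sigma$ is minimal. Undoing any one difference takes such a state out of $I$. This single observation does two jobs. It puts the state on the boundary, where bounded model checking can find it. It also shows that any term of $I$ that the state satisfies determines the state. It then remains to see that the algorithm lists minimal states. Steps 2–4 disappear, and step 1 becomes the usual argument for greedy minimization.

The paper contains two results, both under the fence condition:

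- A proof from first principles of the theorem of Feldman and Shoham, for their algorithm, with a bound on model checking queries that is smaller by a factor of order $n$ (§4).
- A variant with no generalization loop, which uses cardinality constraints and has a still smaller query bound (§5).

Notation is fixed in §2, and §3 recalls the algorithm. Earlier work is discussed in §6.

## 2 Preliminaries

***States and invariants.*** A *state* is a valuation of $n\ge1$ Boolean variables, and a formula stands for the set of states that satisfy it. We write $v^p$ for the state $v$ with the variable $p$ flipped. A *cube* or *term* is a conjunction of literals, and a *clause* is a disjunction of literals. A DNF is a disjunction of terms, and a CNF is a conjunction of clauses.

A transition system $(\mathit{Init},\delta,\mathit{Bad})$ consists of initial states, a transition relation and bad states. A *counterexample to induction* for $\varphi$ is a transition $(\sigma,\sigma')$ with $\sigma\in\varphi$ and $\sigma'\notin\varphi$. An *inductive invariant* is a formula $I$ that has no such counterexample and satisfies $\mathit{Init}\subseteq I\subseteq\neg\mathit{Bad}$.

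***Queries and cost.*** Fix $s\in\mathbb N$, and let $R$ be the set of states reachable from $\mathit{Init}$ in at most $s$ steps. An *$s$-BMC check* returns a state of $R$ that satisfies a given formula, or reports that there is none. An *inductiveness check* returns a counterexample to induction, or reports that there is none. As in [5], a check counts as one step, whatever the size of the stored formulas it refers to.

***Minimal states.*** Fix a state $\sigma$, and let $\Delta(v)$ be the set of variables on which $v$ differs from $\sigma$. We say that $v$ is *below* $x$, and $x$ is *above* $v$, if $\Delta(v)\subseteq\Delta(x)$. This is a partial order. The minimal elements of a set $S$ form the set $\min_\sigma S$, and every state of $S$ is above one of them. Two cubes are attached to a state $v$:

- ${\uparrow}v$, the set of states above $v$, is the conjunction of the literals true in $v$ and false in $\sigma$.
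- ${\downarrow}v$, the set of states below $v$, is the conjunction of the literals true in both $v$ and $\sigma$.

## 3 Background: The Fence Condition and the Algorithm

**Definition 1 (Fence Condition [3]).** The *boundary* $\partial^+(I)$ is the set of states $v\in I$ such that $v^p\notin I$ for some variable $p$. An inductive invariant $I$ is *forwards $s$-fenced* if $\partial^+(I)\subseteq R$.

An inductive invariant contains every reachable state, so a fenced invariant satisfies
$$\partial^+(I)\subseteq R\subseteq I .$$

Alg. 1 is CDNF-ITP [5, Algs. 1 and 3], with the procedure GENERALIZE written inline as lines 9–13. In [5], ${\uparrow}v$ is written $\mathit{cube}_\sigma(v)$, and ${\downarrow}v$ is the Hamming interval between $v$ and $\sigma$. Lines 1, 4, 8 and 12 make $s$-BMC checks. A *round* is an iteration of the loop in line 3.

**Algorithm 1.** The algorithm of Feldman and Shoham.

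```
    procedure CDNF-ITP(Init, δ, Bad, s)
 1    if R ∩ Bad ≠ ∅ then report unsafe
 2    φ ← ¬Bad
 3    while φ has a counterexample to induction (σ, σ′) do
 4        if σ ∈ R then restart with a larger s
 5        φ ← φ ∧ MONOTONIZE(σ)
 6    return φ

    procedure MONOTONIZE(σ)
 7    H ← false
 8    while there is r ∈ R \ H do
 9        v ← r
10        repeat
11            for each variable p ∈ Δ(v) do        // one pass
12                if R ∩ ↓(v^p) ≠ ∅ then v ← v^p
13        until a pass leaves v unchanged
14        H ← H ∨ ↑v
15    return H
```

## 4 Efficient Inference by Counting Minimal States

This section proves the following form of [5, Thm. 5].

**Theorem 1.** *Let $I$ be a forwards $s$-fenced inductive invariant for $(\mathit{Init},\delta,\mathit{Bad})$. Suppose that $I$ has a CNF with at most $c$ clauses and a DNF with at most $d$ terms, where $c,d\ge1$. Then every run of CDNF-ITP returns an inductive invariant, using*

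- *at most $c$ rounds, with one inductiveness check per round and one to confirm the result;*
- *at most $1+2c(nd+1)$ $s$-BMC checks, which is at most $n^2cd$ when $n\ge3$;*
- *$O(n^2cd)$ time.*

The algorithm knows $R$ only through queries and does not know $I$ at all. The first lemma says that, seen from a state outside $I$, the two sets have the same few minimal states.

**Lemma 1.** *For $I$ as in Thm. 1 and $\sigma\notin I$, we have $\min_\sigma R=\min_\sigma I$, and this set has at most $d$ elements.*

*Proof.* Let $v\in\min_\sigma I$. By minimality,
$$v^p\notin I\quad\text{for every }p\in\Delta(v).\tag{1}$$

Since $v\ne\sigma$, there is at least one such $p$, so $v\in\partial^+(I)\subseteq R$. Thus $\min_\sigma I\subseteq R\subseteq I$. Removing non-minimal elements from a finite ordered set does not change its minimal elements, so $\min_\sigma R=\min_\sigma I$.

Now let $t$ be a term of the DNF that $v$ satisfies. By (1), every $p\in\Delta(v)$ occurs in $t$. So $v$ agrees with $t$ on the variables of $t$, and with $\sigma$ on all others. Each term therefore accounts for at most one $v$. ∎

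The second lemma says that MONOTONIZE lists the minimal states of $R$. It makes no assumption about $R$.

**Lemma 2.** *MONOTONIZE$(\sigma)$ returns $\bigvee_{v\in\min_\sigma R}{\uparrow}v$ after at most $2n\,|\min_\sigma R|+1$ $s$-BMC checks.*

*Proof.* During an iteration of line 8, the state $v$ only moves down, and $R\cap{\downarrow}v$ stays nonempty. Consider $v$ after the first pass. For each $p\in\Delta(v)$, line 12 refused to flip $p$ at some state $w$ above $v$. Hence ${\downarrow}(v^p)\subseteq{\downarrow}(w^p)$ misses $R$, and a second pass changes nothing. Every state strictly below $v$ lies in one of these cubes ${\downarrow}(v^p)$, so $R\cap{\downarrow}v=\{v\}$. That is, $v\in\min_\sigma R$.

This $v$ has not been recorded before, because $r\in{\uparrow}v$ and $r\notin H$. So there are at most $|\min_\sigma R|$ iterations. On exit $R\subseteq H$, so each minimal state of $R$ is above a recorded state, and hence equal to it.

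An iteration makes one check in line 8 and at most $n$ in the first pass. A second pass occurs only after a flip, so it makes at most $n-1$. One more check ends the loop. ∎

It remains to charge each round to a clause of $I$.

*Proof (of Thm. 1).* Line 1 does not report unsafety, because $R\subseteq I\subseteq\neg\mathit{Bad}$. We show that $I\subseteq\varphi$ throughout. This holds after line 2. If it holds at the start of a round, then $\sigma\notin I$, since otherwise $\sigma'\in I\subseteq\varphi$. So line 4 does not restart, and by Lemmas 1 and 2, line 5 conjoins
$$H=\bigvee_{v\in\min_\sigma I}{\uparrow}v .$$
This formula contains $I$, so $I\subseteq\varphi$ is preserved.

Charge the round to a clause $C$ of the CNF that $\sigma$ falsifies. Each $v\in\min_\sigma I$ satisfies some literal of $C$. That literal is false in $\sigma$, so it is a conjunct of ${\uparrow}v$. Hence $H\subseteq C$. The state $\sigma$ of any later round lies in $H$ and so satisfies $C$. No clause is charged twice, and there are at most $c$ rounds.

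The returned $\varphi$ has no counterexample to induction, and $\mathit{Init}\subseteq I\subseteq\varphi\subseteq\neg\mathit{Bad}$. So it is an inductive invariant.

Line 1 makes one BMC check. Each round makes one in line 4 and, by the two lemmas, at most $2nd+1$ in line 5. The total is at most $1+2c(nd+1)\le(2n+3)cd$, and $2n+3\le n^2$ for $n\ge3$. The remaining work is scanning states, writing cubes and appending to $H$ and $\varphi$. It takes $O(n)$ steps per check, so the time is $O(n^2cd)$. ∎

A decision tree with $m$ leaves gives a term for each accepting leaf and a clause for each rejecting leaf. Taking $c=d=m$ yields the corresponding corollary of [5], with the improved bound.

**Corollary 1.** *If some forwards $s$-fenced inductive invariant has a decision tree with $m$ leaves, then CDNF-ITP finds an inductive invariant in at most $m$ rounds, with $O(nm^2)$ $s$-BMC checks and $O(n^2m^2)$ time.*

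*Remark 1 (Exact counts).* The statement in [5] reads "$c$ inductiveness checks" and "$n^2cd$ BMC checks", with $c$ and $d$ the minimum sizes. The first figure leaves out the final, confirming check. The second needs a constant adjustment when $n=2$, or when $I$ is constant and so $cd=0$. No proof can avoid these adjustments. For example, take $n=2$, $\mathit{Init}=I=\{10,11\}$, $\mathit{Bad}=\{00\}$ and the single transition $01\to00$. Then $c=d=1$, and the algorithm makes two inductiveness checks and at least five BMC checks.

*Remark 2 (The other results of [5]).* The intermediate theorem [5, Thm. 2] bounds the cost of monotonizing an arbitrary formula by the DNF size of the output $H$. We did not need it, but for monotonization relative to a state it follows from the same two arguments. Lemma 2 holds for any set $R$, the sets $H$ and $R$ have the same minimal states, and the term count in Lemma 1 applies to any DNF of $H$. We make no claim about monotonization relative to partial cubes, which CDNF-ITP never uses, or about the separate result on abstract interpretation [5, Thm. 7].

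## 5 Efficient Inference Without Generalization

The proof of Thm. 1 uses MONOTONIZE only as a way to list $\min_\sigma R$. If states are requested in order of their distance from $\sigma$, each is already minimal when it arrives, and lines 9–13 can be dropped. This is the enumeration scheme of Liffiton and Sakallah [8].

**Algorithm 2.** Listing minimal states by distance.

```
procedure SWEEP(σ)
    H ← false
    for k = 1, …, n do
        while there is v ∈ R \ H with |Δ(v)| ≤ k do
            H ← H ∨ ↑v
    return H
```

The test in the loop is an $s$-BMC check with a cardinality constraint. We encode the constraints by a sequential counter [11], built once per call. For variables $p_1,\dots,p_n$, it has $O(n^2)$ auxiliary variables defined by
$$T_{j,k}\leftrightarrow T_{j-1,k}\lor\big(T_{j-1,k-1}\land(p_j\ne\sigma[p_j])\big)\qquad(1\le j\le n,\ 1\le k\le n+1),$$
where $T_{j,0}$ is true for all $j\ge0$ and $T_{0,k}$ is false for $k\ge1$. The constraint $|\Delta(v)|\le k$ is then $\neg T_{n,k+1}$.

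**Theorem 2.** *Under the assumptions of Thm. 1, CDNF-ITP with SWEEP in place of MONOTONIZE returns an inductive invariant in at most $c$ rounds. It makes at most $1+c(d+n+1)$ $s$-BMC checks, which may contain a cardinality constraint, and takes $O(nc(d+n))$ time.*

*Proof.* SWEEP is called only when $\sigma\notin R$. So at the start of stage $k$, including $k=1$, the formula $H$ contains every $r\in R$ with $|\Delta(r)|<k$. Let $v$ be found in stage $k$. A state of $R$ strictly below $v$ would lie in $H$. Since $H$ is closed upwards, $v$ would lie in $H$ too, which it does not. Hence $v\in\min_\sigma R$, and $v$ is new because $v\notin H$.

At the end $R\subseteq H$, so every minimal state has been found. Thus SWEEP returns the formula of Lemma 2. It makes one check for each minimal state and one to end each stage, so at most $d+n$ by Lemma 1, and it takes $O(n^2+nd)$ time. The proof of Thm. 1 now applies with these costs. ∎

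This bound counts oracle calls. An individual call with a cardinality constraint may be harder for a SAT solver.

## 6 Related Work

***Inference under the fence condition.*** Feldman, Sagiv, Shoham and Wilcox [3] introduced the fence condition and proved a CDNF bound when it holds both forwards and backwards. The one-sided theorem and Alg. 1 are due to Feldman and Shoham [5]. For accounts of this line of work, see [2, 6]. We know of no proof of the one-sided theorem by a route other than that of [5]. Our treatment of the outer loop follows theirs in maintaining $I\subseteq\varphi$ and charging rounds to clauses. The simplification lies mainly in the analysis of a round. The first half of Lemma 1 is a one-bit counterpart of the boundary lemma of [4] and of the identity $\mathcal M_\sigma(R)=\mathcal M_\sigma(I)$ in [5].

***Minimal assignments.*** The order relative to $\sigma$, and the plan of charging negative examples to clauses and positive examples to terms, come from Bshouty [1]. The fact that a term contributes at most one minimal assignment also belongs to that theory, and is spelled out by Khardon [7]. Our contribution is to notice that CDNF-ITP records exactly the minimal assignments of the unknown invariant, so that this elementary count applies directly.

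***Enumerating minimal sets.*** That one greedy pass suffices for minimization under a monotone predicate is standard; see Marques-Silva and Janota [9]. This is the source of the factor $n$ saved in Thm. 1. Liffiton and Sakallah [8] enumerate minimal correction sets by increasing cardinality, and Thm. 2 combines their scheme with Lemma 1.

## 7 Conclusion

Seen from a state outside a fenced invariant, the minimal states of the invariant lie on its boundary, and there is at most one for each term. Bounded model checking can therefore list them, and each such list settles a clause. These facts prove the CDNF theorem of Feldman and Shoham, and they leave open the choice of how the list is produced.
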